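# Beating Markov Chain Monte Carlo: Integration Times Are Hitting Times of Small Sets, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting a Monte Carlo sample by an estimate of its own density can reduce the integration error. This paper determines how much any post-processing can gain when the integrand is observed only along a Markov chain. Consider a chain with known transition kernel, reversible or not, and the worst starting point. We show that the number of steps needed to integrate each function of unit $L^2$ norm with mean squared error $\varepsilon$ equals the largest expected hitting time of a set of stationary probability at least $\varepsilon$, up to a factor $O(\log^3(1/\varepsilon))$ and a constant factor in $\varepsilon$. The constants are universal. The upper bound is attained by a series version of the kernel smoothing estimate, and its proof rests on an inequality between eigenvalues and hitting probabilities. As an application, we obtain exact rates for chains that spread diffusively on the torus of dimension $d\ge3$ and have an unknown invariant density, bounded below and Hölder of order $d/2$. For Sobolev integrands of any order $s\geq0$, $n$ observations covering a diffusion time $T\geq1$ are worth $\min\{n,T^{d/(d-2)}\}$ independent points.

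## 1 INTRODUCTION

An integral can often be estimated from a random sample more accurately than the central limit theorem suggests. Delyon and Portier [9] showed this for importance sampling in which the sampling density is replaced by a leave-one-out kernel estimate. Clémençon and Portier [7] proved a nonasymptotic bound, uniform over a class of smooth integrands, that beats the rate $1/\sqrt n$ when the smoothness exceeds the dimension. For independent uniform points, the optimal rates of Bakhvalov [3] are now known to be attainable [13, 15]. Results for an unknown sampling density can be found in [11].

The study [7] contrasts two kinds of dependence. Dependence created by the weights is helpful, whereas dependence in the data usually slows averages down. In many applications the data form a Markov chain, such as the output of a simulation algorithm or the positions of a drifting sensor. The kernel method was extended to Markov chains in [2], and many other ways of post-processing a chain have been proposed [23]. The worst-case error of the plain average is well understood: it is governed by the relaxation time [22, 5]. We ask how much of this cost remains when the trajectory is used in the best possible way.

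There is an obvious obstruction, since nothing is learned about the integrand on a set that the chain has not visited. Our main result, Theorem 1, states that for square-integrable functions and a known transition kernel this is the only obstruction, up to logarithmic factors. It requires no reversibility, smoothness or geometry. The relaxation time, which multiplies the whole cost of the plain average, is replaced by a hitting time whose order may be much smaller than that cost.

Theorem 2 treats diffusive chains on the torus with a smooth positive invariant density. There the transition kernel need not be known, and no logarithm is lost in dimension $d\geq3$. For example, a three-dimensional elliptic diffusion with smooth coefficients, observed finely enough for a time $T$, integrates every square-integrable function with error $O(T^{-3/2})$. The time average has error of order $T^{-1/2}$.

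The closest statement we know is the theorem of Oliveira [19] and Peres and Sousi [20] that mixing times are hitting times of large sets. It concerns the production of one stationary point, whereas accurate integration involves sets of vanishing probability. Worst-case mean estimation from a random design of known law is studied algorithmically in [6]. Our eigenvalue bound adapts the Gaussian rounding behind higher-order Cheeger inequalities [14, 16], which were applied to reversible Markov operators in [18]. To our knowledge, neither theorem below was previously known.

Section 2 defines the problem and the estimate. Section 3 states and proves the general theorem, Section 4 deals with diffusive chains, and Section 5 concludes. The proofs of five lemmas are given in the Supplementary Material that follows the references.

## 2 BACKGROUND

Throughout, $(X_t)_{t\ge0}$ is a Markov chain on a space $\mathcal X$ with a countably generated $\sigma$-field. It has transition kernel $P$ and invariant probability $\pi$. We write $\mathbb P_x$ and $\mathbb P_\pi$ for its law when started from $x$ and from $\pi$. All sets and functions are measurable. For a measure $\nu$, we set $\nu(g)=\int g\,d\nu$ and $\|g\|_\nu^2=\nu(g^2)$. The inner product of $L^2(\pi)$ is $\langle\cdot,\cdot\rangle$, and
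$$\tau_A=\inf\{t\ge1:X_t\in A\},\qquad \mathcal E(u)=\langle u,u-Pu\rangle=\tfrac12\mathbb E_\pi\big(u(X_1)-u(X_0)\big)^2 .$$
A *stationary run* of length $m$ is a copy of $(X_1,\dots,X_m)$ under $\mathbb P_\pi$. Its empirical measure is denoted by $\mu=m^{-1}\sum_{t=1}^m\delta_{X_t}$. The positive constants $c,C$ may change from line to line. They are universal except in Section 4 and in the proof of Lemma 7.

### 2.1 Integration Along a Trajectory

An *estimate based on $n$ steps* is any function $\widehat{\mathcal I}(\varphi)$ of $(X_t,\varphi(X_t))_{1\le t\le n}$ and of independent auxiliary randomness. It may be nonlinear and may depend on $P$ and $\pi$. The *integration time* $t_{\rm int}(\varepsilon)$ is the smallest $n\geq1$ for which some such estimate satisfies
$$\sup_{x\in\mathcal X}\ \sup_{\|\varphi\|_\pi\le1}\ \mathbb E_x\big(\widehat{\mathcal I}(\varphi)-\pi(\varphi)\big)^2\le\varepsilon .$$
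We compare it with
$$t_{\rm hit}(\varepsilon)=\sup\{\mathbb E_x\tau_A:\ x\in\mathcal X,\ \pi(A)\ge\varepsilon\}.$$
Both quantities may be infinite.

Suppose that $\varphi$ vanishes outside $A$. On the event $\{\tau_A>n\}$, the integrands $\varphi$ and $-\varphi$ produce the same data. Hence, for any target measure $\nu$, any initial law and any estimate,
$$\max_{\psi\in\{\varphi,-\varphi\}}\mathbb E\big(\widehat{\mathcal I}(\psi)-\nu(\psi)\big)^2\ \ge\ \nu(\varphi)^2\,\mathbb P(\tau_A>n).\tag{1}$$
All our lower bounds come from this inequality.

### 2.2 A Series Version of Kernel Smoothing

Apart from the leave-one-out correction, the estimate of [9, 7] is $\mu(\varphi/\widehat f)$, where $\widehat f$ is a kernel estimate of the sampling density. We expand $1/\widehat f$ as $\sum_j(1-\widehat f)^j$ and compute each factor on a separate block of data. Given independent pairs $(\mu_j,\widehat f_j)$, $0\le j<J$, each consisting of a finitely supported random measure and a random function, we set
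$$\widetilde{\mathcal I}(\varphi)=\sum_{j=0}^{J-1}\mu_j(R_j\varphi),\qquad R_j=\prod_{0\leq i<j}\big(1-\widehat f_i\big).\tag{2}$$
Such products are a known device for estimating a reciprocal, see [4]. They are useful here because the density estimates need not be consistent.

**Lemma 1.** *Let $\nu$ be a probability measure and $D\subset\mathcal X$. Suppose that, for all $j<J$, all $x\in D$ and all $g\in L^2(\nu)$ vanishing outside $D$,*
$$\mathbb E\big(1-\widehat f_j(x)\big)^2\le\rho^2,\qquad \mathbb E\big(\mu_j(g)-\nu(\widehat f_jg)\big)^2\le\epsilon_j^2\|g\|_\nu^2 .\tag{3}$$
*Then, for all $\varphi\in L^2(\nu)$ vanishing outside $D$,*
$$\Big(\mathbb E\big(\widetilde{\mathcal I}(\varphi)-\nu(\varphi)\big)^2\Big)^{1/2}\le\Big(\rho^J+\sum_{j<J}\rho^j\epsilon_j\Big)\|\varphi\|_\nu .$$

*Proof.* Since $\widehat f_jR_j=R_j-R_{j+1}$ and $R_0=1$,
$$\widetilde{\mathcal I}(\varphi)-\nu(\varphi)=\sum_{j<J}\big\{\mu_j(R_j\varphi)-\nu(\widehat f_jR_j\varphi)\big\}-\nu(R_J\varphi).$$
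Independence gives $\mathbb E\|R_j\varphi\|_\nu^2\le\rho^{2j}\|\varphi\|_\nu^2$. Apply the second bound in (3) conditionally on the pairs of index less than $j$, then Minkowski's inequality. □

## 3 NON-ASYMPTOTIC BOUNDS

We now prove a converse to (1). Its first part concerns independent stationary runs and needs no uniformity in the starting point. Its second part concerns a single trajectory.

**Theorem 1.** (Integration times and hitting times) *There are universal constants $c,C>0$ such that the following holds for every kernel $P$ with invariant probability $\pi$.*

*(i) Let $\eta\in(0,1/2]$ and $m\ge1$. Suppose that*
$$\mathbb P_\pi(\tau_A\le m)\ge1/2\quad\text{whenever }\pi(A)\ge\eta.\tag{4}$$
*Then there is an estimate, based on at most $C\log^3(1/\eta)$ independent stationary runs of length $m$, whose mean squared error for $\pi(\varphi)$ is at most $25\eta\|\varphi\|_\pi^2$ for every $\varphi\in L^2(\pi)$.*

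*(ii) For every $\varepsilon\in(0,1/2]$,*
$$\tfrac12\,t_{\rm hit}(2\varepsilon)\ \le\ t_{\rm int}(\varepsilon)\ \le\ C\log^3(1/\varepsilon)\;t_{\rm hit}(c\varepsilon).$$

*Both upper bounds are attained by weighted sums of the observed values of $\varphi$. The weights are real numbers that depend on $P$, $\pi$, the observed states and auxiliary randomness, but not on $\varphi$.*

**Remark 1.** (Comparison with the plain average) *For a reversible chain with spectral gap $\gamma\le1$, the stationary average needs of order $1/(\gamma\varepsilon)$ steps when $\varepsilon$ is small. Suppose that the chain has two wells, switches well with probability $\gamma\le1/2$, and draws a fresh position within its well at each step. Then $t_{\rm hit}(\varepsilon)\le C(1/\gamma+1/\varepsilon)$, so the product of the two costs becomes a sum. For independent draws from an atomless law, $t_{\rm hit}(\varepsilon)=1/\varepsilon$, and the average cannot be improved in order over the unit ball of $L^2(\pi)$.*

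**Remark 2.** (On the logarithm) *The exponent $3$ cannot be replaced by a number smaller than $1$. Independent fair coin tosses have $t_{\rm hit}\le2$, while (1) gives $t_{\rm int}(\varepsilon)\ge\log_2(1/(2\varepsilon))$.*

**Remark 3.** (Confidence bounds) *Let $\Phi$ be a finite subset of the unit ball of $L^2(\pi)$ and let $\alpha\in(0,1)$. Apply the estimate of (ii) to $\lceil8\log(|\Phi|/\alpha)\rceil$ consecutive stretches of the trajectory and take medians. By the Markov and Azuma–Hoeffding inequalities, the error is at most $2\sqrt\varepsilon$ simultaneously over $\Phi$, with probability at least $1-\alpha$.*

*Proof of Theorem 1.* We construct a smoothing kernel for which (3) holds, using only (4). Put
$$\ell=\log(e/\eta),\qquad \operatorname{cap}(A)=\mathbb P_\pi(\tau_A\le m),\qquad G=\big(I+m(I-P)\big)^{-1}.$$
The operator $G$ is well defined on $L^2(\pi)$ because $P$ is a contraction.

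**Variances and hitting probabilities.** The first lemma bounds both quantities in terms of the operator $I-P$. It does not use (4).

**Lemma 2.** *For $g\in L^2(\pi)$ and $u=Gg$,*
$$\mathbb E\,\mu(g)^2\le11\langle g,u\rangle=11\big(\|u\|_\pi^2+m\mathcal E(u)\big).\tag{5}$$
*For every set $A$ and every bounded function $v\ge\mathbb I_A$,*
$$\operatorname{cap}(A)\le\pi(v)+m\,\pi(|Pv-v|).\tag{6}$$

**Exceptional set.** Condition (4) says nothing about very small sets. They can be controlled after a small part of the space is discarded.

**Lemma 3.** *Under (4), there is a set $\mathcal X_0$ with $\pi(\mathcal X_0)\ge1-\eta$ such that*
$$\operatorname{cap}(A)\ge\tfrac14\min\{1,\pi(A)/\eta\}\quad\text{for all }A\subset\mathcal X_0.\tag{7}$$

Indeed, a set violating the inequality has probability in $(0,\eta)$. Take a maximal disjoint family of such sets, which is necessarily countable. If its total probability exceeded $\eta$, some finite subfamily would have a union $A$ with $\eta\le\pi(A)<2\eta$. Subadditivity would give $\operatorname{cap}(A)<1/2$, contradicting (4). We take for $\mathcal X_0$ the complement of the union of the family.

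**Eigenvalues.** The next lemma is the central step. It shows that the empirical measure can have large fluctuations in only a few directions. We identify $L^2(W)$ with the functions of $L^2(\pi)$ that vanish outside $W$.

**Lemma 4.** *Assume (7) and let $W\subset\mathcal X_0$. If $\mathbb E\,\mu(g)^2\ge\lambda\|g\|_\pi^2$ for all $g$ in a subspace of $L^2(W)$ of dimension $k\geq1$, then*
$$\lambda\le C\Big(\frac{\pi(W)}k+\eta\Big)\log(ek).$$

Its proof uses the $k$ directions to map the chain to a slowly moving process in $\mathbb R^k$. Random cones then give sets that are rarely hit, and (7) limits how rarely.

**Smoothing kernel.** We project onto the directions of large fluctuation.

**Lemma 5.** *Under (4), there are a set $D$ with $\pi(D)\ge1-2\eta$ and a function $K(x,y)$ such that $\widetilde f(x)=m^{-1}\sum_{t=1}^mK(x,X_t)$, computed on a stationary run, satisfies*
$$\mathbb E\,\widetilde f(x)^2\le C\ell^2,\qquad \mathbb E\big(\mu(g)-\pi(\widetilde fg)\big)^2\le C\eta\ell^2\|g\|_\pi^2$$
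*for all $x\in D$ and $g\in L^2(D)$.*

To prove this, let $W\subset\mathcal X_0$ have probability $w\ge\eta$. Let $M$ be the nonnegative self-adjoint contraction on $L^2(W)$ with quadratic form $\mathbb E\,\mu(g)^2$. For $k\le k_0=\lceil w/\eta\rceil$, the bound in Lemma 4 is at most $C_0\ell w/k$, with $C_0$ universal. Taking $k=k_0$ shows that the spectral projector $\Pi$ of $M$ on $(C_0\ell\eta,\infty)$ has rank less than $k_0$. Its range is therefore spanned by orthonormal eigenfunctions $e_k$, whose eigenvalues, in decreasing order, satisfy $\lambda_k\le C_0\ell w/k$.

Set $\widetilde f_W=\sum_k\mu(e_k)e_k$. Then
$$\int_W\mathbb E\,\widetilde f_W^{\,2}\,d\pi=\sum_k\lambda_k\le C\ell^2w .$$
By Markov's inequality, $\mathbb E\,\widetilde f_W(x)^2\le2C\ell^2$ on a set $W'\subset W$ with $\pi(W')\ge w/2$. Moreover, for $g\in L^2(W)$,
$$\mathbb E\big(\mu(g)-\pi(\widetilde f_Wg)\big)^2=\mathbb E\,\mu(g-\Pi g)^2\le C_0\ell\eta\|g\|_\pi^2.\tag{8}$$

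Start with $W_1=\mathcal X_0$ and put $W_{i+1}=W_i\setminus W_i'$ as long as $\pi(W_i)\ge\eta$. This produces at most $C\ell$ disjoint sets $W_i'$, whose union $D$ has probability at least $1-2\eta$. Let $\widetilde f$ equal $\widetilde f_{W_i}$ on $W_i'$ and zero outside $D$. It has the required form and satisfies the pointwise bound. The second bound follows from (8), applied to each $g\mathbb I_{W_i'}$, and the Cauchy–Schwarz inequality. This proves Lemma 5.

**Restarting.** To pass from independent runs to one trajectory, we use the classical filling scheme, see [21].

**Lemma 6.** *Let $\eta\in(0,1)$. For each $x$ there are a set $A$ with $\pi(A)\ge\eta$ and a randomized stopping time $\sigma\le\tau_A$ such that*
$$\mathbb P_x(\sigma<\infty,\ X_\sigma\in\cdot)\le\pi/(1-\eta).$$
*The stopping rule can be chosen measurable in $x$.*

**Proof of the two assertions.** For (i), take $J=\lceil\log_4(1/\eta)\rceil$ groups of $r=\lceil C_1\ell^2\rceil$ independent stationary runs. In group $j$, let $\mu_j$ be the average of the empirical measures, and let $\widehat f_j$ be the average of the functions $1+\widetilde f-\mathbb E\widetilde f$.

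Then $\widehat f_j(x)-1$ and $\mu_j(g)-\pi(\widehat f_jg)$ are averages of $r$ independent centred copies of the two variables in Lemma 5. For $C_1$ large enough, (3) thus holds with $\nu=\pi$, $\rho=1/2$ and $\epsilon_j=\sqrt\eta$. By Lemma 1, $\widetilde{\mathcal I}(\varphi\mathbb I_D)$ estimates $\pi(\varphi\mathbb I_D)$ with root mean squared error at most $3\sqrt\eta\|\varphi\|_\pi$. Since $|\pi(\varphi\mathbb I_{D^c})|\le\sqrt{2\eta}\|\varphi\|_\pi$, assertion (i) follows, with $B=rJ\le C\ell^3$ runs.

For the lower bound in (ii), suppose that $n=t_{\rm int}(\varepsilon)$ is finite and let $\pi(A)\ge2\varepsilon$. Applying (1) to $\mathbb I_A/\sqrt{\pi(A)}$ gives $\mathbb P_x(\tau_A>n)\le1/2$ for all $x$. The Markov property yields $\mathbb E_x\tau_A\le2n$.

For the upper bound, put $\eta=c\varepsilon$ and $m=\lceil2t_{\rm hit}(\eta)\rceil$, which we may assume finite. If $\pi(A)\ge\eta$, then $\mathbb P_x(\tau_A>im)\le2^{-i}$ for all $x$ and $i$. In particular (4) holds.

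Starting from $X_1$, wait for the stopping time of Lemma 6 and record the next $m$ states. Repeat this until $B$ runs have been recorded. Given the past, each run has law at most $(1-\eta)^{-1}$ times that of a stationary run. Their joint law is therefore at most $(1-\eta)^{-B}$ times that of independent stationary runs. This factor is at most $2$ if $c$ is small, since $\eta\ell^3\to0$ as $\eta\to0$. The estimate of (i), computed on the recorded runs, has mean squared error at most $50\eta$ when $\|\varphi\|_\pi\le1$.

Given the past, each waiting time $\sigma$ satisfies $\mathbb E(3/2)^{\lceil\sigma/m\rceil}\le3$. The procedure thus needs more than $n=1+8Bm$ steps with probability at most $3^B(2/3)^{7B}\le4^{-B}\le\eta$. In that case we return zero, which has squared error at most $1$. The resulting estimate is based on $n\le C\ell^3t_{\rm hit}(\eta)$ steps, and its mean squared error is at most $51\eta\le\varepsilon$ for $c$ small. □

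## 4 APPLICATION TO DIFFUSIVE DESIGNS

We now return to the problem of [9, 7, 2], in which the target is a Lebesgue integral and the law of the design is unknown. When the chain spreads like a diffusion, a fixed convolution kernel can be used in (2).

**Framework.** Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. In this section $|\cdot|$ denotes the supremum norm on $\mathbb Z^d$ and the corresponding distance on the torus. The norms $\|\cdot\|_p$ refer to Lebesgue measure, and $g^\wedge(k)$ is the $k$th Fourier coefficient of $g$. Fix $\kappa\in(0,1)$ and a step size $\delta\in(0,1]$, and put $b=\lceil\delta^{-2}\rceil$.

**A₁** The law $\pi$ has a density $f$ with $\kappa\le f\le1/\kappa$, whose Hölder norm of order $d/2$ is at most $1/\kappa$.

**A₂** For all $x$ and all $1\le t\le b$,
$$P^t(x,dy)\ge\kappa\,(\delta\sqrt t)^{-d}\,\mathbb I\{|x-y|\le\delta\sqrt t\}\,dy .$$

A uniformly elliptic diffusion with smooth coefficients, observed at time intervals $\delta^2$, satisfies both assumptions with $\kappa$ independent of $\delta$. For **A₂**, this follows from Aronson's lower Gaussian bound [1]. Independent sampling from $f$ corresponds to $\delta=1$. Taking $t=b$ shows that $P^b(x,\cdot)\ge\alpha\pi$ for all $x$, with $\alpha=\kappa^22^{-d/2}$.

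For $s\ge0$, let $\mathcal B_s$ be the Sobolev ball of real functions with $\sum_k(1+|k|)^{2s}|\varphi^\wedge(k)|^2\le1$. From now on, constants depend on $(d,\kappa,s)$ only.

**Theorem 2.** (Optimal rates for diffusive chains) *Assume **A₁** and **A₂**, and suppose that $T=n\delta^2\ge1$. Put*
$$N=\min\{n,\,T^{d/(d-2)}\}\ \text{ if }d\ge3,\qquad N=\min\{n,\,e^{a\sqrt T}\}\ \text{ if }d=2 .$$

*(i) There is an estimate based on $n$ steps, whose construction uses only $(n,d,\delta,\kappa,s)$, such that*
$$\sup_x\sup_{\varphi\in\mathcal B_s}\mathbb E_x\Big(\widehat{\mathcal I}(\varphi)-\int\varphi(y)\,dy\Big)^2\le CN^{-1-2s/d}.$$

*(ii) Every estimate based on $n$ steps, even one that uses $P$, satisfies*
$$\sup_{\varphi\in\mathcal B_s}\mathbb E_\pi\Big(\widehat{\mathcal I}(\varphi)-\int\varphi(y)\,dy\Big)^2\ge cN^{-1-2s/d}.$$

*When $d=2$, the constant $a>0$ is taken small enough in (i) and large enough in (ii).*

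**Remark 4.** (Effective sample size) *The rate $N^{-1-2s/d}$ is the optimal mean squared error for $N$ independent uniform points, see [3, 13]. By comparison, the average of $\cos(2\pi x_1)$ along a Brownian path has variance of order $1/T$. The improvement persists at $s=0$, where the integrand has no smoothness. For a finely observed planar diffusion, the optimal error is $\exp(-\Theta(\sqrt T))$.*

*Proof.* **Variance bound.** For $k\in\mathbb Z^d$ and integers $q\geq1$, set
$$\omega_k=1+\frac{\delta^{-2}}{1+|k|^2},\qquad S(q)=\sum_{|k|\le q}\omega_k .$$
The next lemma expresses the reduced variance at high frequencies that is familiar in density estimation for diffusions, see [8].

**Lemma 7.** *Under **A₁** and **A₂**, for a stationary run of length $m$ and any square-integrable complex function $g$,*
$$\operatorname{Var}\mu(g)\le\frac Cm\sum_k\omega_k\,|(gf)^\wedge(k)|^2 .$$

Since $\omega_k$ decreases with $|k|$,
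$$\sum_{|l|\le q}\omega_{k-l}\le S(q)\ \text{ for all }k,\qquad \omega_k\le S(q)\,q^{-d}\ \text{ for }|k|>q/2.\tag{9}$$
In particular $\omega_k\le S(q)$ for all $k$. A *block of degree $q$* is a stationary run of length $\lceil LS(q)\rceil$, where $L$ is a large constant. Put $\rho=1-\kappa^2/2$. We first work with independent blocks.

**Kernel smoothing on a block.** Let $V_q$ be the product de la Vallée Poussin kernel. It is even and $\|V_q\|_1\le3^d$. Its Fourier coefficients lie in $[0,1]$, equal $1$ for $|k|\le q$ and vanish for $|k|>2q$. By **A₁** and Jackson's theorem, there is a trigonometric polynomial $f_q$ with frequencies $|k|\le q/2$ such that $\|f-f_q\|_\infty\le Cq^{-d/2}$.

We check (3) for Lebesgue measure and the pair $(\kappa\mu,\widehat f)$, where $\widehat f=\kappa V_q*\mu$ and $\mu$ comes from a block of degree $q$. First, $\mathbb E\widehat f(x)=\kappa f(x)+O(q^{-d/2})$, with $\kappa^2\le\kappa f\le1$. Lemma 7 and (9) give
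$$\operatorname{Var}\widehat f(x)\le\frac CL\big(\|V_q\|_1^2+q^{-d}\|V_q\|_2^2\big)\le\frac CL .$$
Hence $\mathbb E(1-\widehat f(x))^2\le\rho^2$, provided that $L$ is large and $q$ is at least a constant $q_*\geq2$.

Next, let $g_1=g-V_q*g$, so that $\kappa\mu(g)-\int\widehat fg=\kappa\mu(g_1)$. The product $g_1f_q$ has no frequency with $|k|\le q/2$. Therefore
$$\sum_{|k|\le q/2}|(g_1f)^\wedge(k)|^2\le\|g_1(f-f_q)\|_2^2\le Cq^{-d}\|g\|_2^2 .$$
This bounds the squared mean of $\mu(g_1)$ and the low frequencies in Lemma 7. The second part of (9) bounds the other frequencies. We obtain $\mathbb E\,\mu(g_1)^2\le Cq^{-d}\|g\|_2^2$, so (3) holds with $\epsilon=Cq^{-d/2}$.

**Control variate.** To exploit smoothness, we approximate $\varphi$ by successive corrections, in the manner of [10, 12]. Let $\Pi_q$ be the Fourier projection onto the frequencies $|k|\le q$. Given $\psi$ in its range and a fresh block of degree $q$, put $r=\varphi-\psi$ and replace $\psi$ by $\psi+\kappa\Pi_q(r\mu)$. The new residual $r'$ has mean
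$$\Pi_q\big((1-\kappa f)r\big)+(\varphi-\Pi_q\varphi),$$
and these two terms are orthogonal. Applying Lemma 7 to each Fourier coefficient of $r\mu$ and using (9), we get
$$\mathbb E\|r'-\mathbb Er'\|_2^2\le\frac C{LS(q)}\sum_k|(rf)^\wedge(k)|^2\sum_{|l|\le q}\omega_{k-l}\le\frac CL\|r\|_2^2 .$$
Thus, for $L$ large and $\varphi\in\mathcal B_s$,
$$\mathbb E\|r'\|_2^2\le\rho^2\|r\|_2^2+q^{-2s}.\tag{10}$$

**Upper bound.** Fix an integer $q\ge q_*^2$. Let $J$ be the least integer with $\rho^J\le q^{-s-d/2}$, and put $q_j=\lceil q\rho^{j/(d+2s)}\rceil$. Then $J\le C\log q$, and $q_j\ge\sqrt q\geq q_*$ for $j<J$.

Start from $\psi=0$ and perform the correction with the degrees $q_{J-1},\dots,q_0$, in that order. By (10),
$$\mathbb E\|\varphi-\psi\|_2^2\le\rho^{2J}+\sum_{j<J}\rho^{2j}q_j^{-2s}\le Cq^{-2s}.$$
Form the estimate (2) from $J$ further blocks, of degrees $q_0,\dots,q_{J-1}$. The factor in Lemma 1 is at most $\rho^J+C\sum_j\rho^jq_j^{-d/2}\le Cq^{-d/2}$. Conditioning on $\psi$, we find that
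$$\int\psi(y)\,dy+\widetilde{\mathcal I}(\varphi-\psi)$$
has mean squared error at most $Cq^{-d-2s}$. We truncate this estimate to $[-1,1]$, which cannot increase its error.

On a single trajectory, leave a gap of $b\lceil C\log q\rceil$ steps before each block. Since $P^b(x,\cdot)\ge\alpha\pi$, the joint law of the $2J$ blocks is then within total variation distance $Cq^{-d-2s}$ of that of independent stationary runs. The loss is bounded by $4$, so the error bound persists from any starting point.

The degrees $q_j$ decrease geometrically. The total number of steps, gaps included, is therefore at most
$$C\big(q^d+\delta^{-2}q^{d-2}\big)\ \text{ if }d\ge3,\qquad C\big(q^2+\delta^{-2}\log^2q\big)\ \text{ if }d=2 .$$
This is at most $n$ for $q=\lfloor cN^{1/d}\rfloor$, if $c$ and $a$ are small. If this choice gives $q<q_*^2$, then $N$ is bounded and the zero estimate suffices. This proves (i).

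**Lower bound.** Let $Q$ be a cube of side $h\le1/4$. A smooth bump rescaled to $Q$, with height $ch^{s-d/2}$, belongs to $\mathcal B_s$. This follows by scaling for integer $s$ and by interpolation otherwise. By (1), the risk in (ii) is at least
$$c\,h^{d+2s}\,\mathbb P_\pi(\tau_Q>n).\tag{11}$$
Since $\mathbb P_\pi(\tau_Q\le n)\le nh^d/\kappa$, the choice $h=cn^{-1/d}$ gives the lower bound $cn^{-1-2s/d}$.

Now suppose that $h\ge\delta$. By **A₂**, a chain started in $Q$ makes on average at least
$$\sum_{h^2/\delta^2\le t\le b}\kappa h^d(\delta^2t)^{-d/2}\ \ge\ \kappa h^d\delta^{-2}\int_{2h^2}^1u^{-d/2}\,du$$
visits to $Q$ in its next $b$ steps. A stationary chain makes on average at most $2bh^d/\kappa$ visits in $2b$ steps. By the strong Markov property, $p=\mathbb P_\pi(\tau_Q\le b)$ is at most $Ch^{d-2}$ if $d\ge3$, and at most $C/\log(1/h)$ if $d=2$.

**Lemma 8.** *Suppose that $P^b(x,\cdot)\ge\alpha\pi$ for all $x$ and that $p=\mathbb P_\pi(\tau_Q\le b)\le\alpha/4$. Then $\mathbb P_\pi(\tau_Q>ib)\ge(1-2p)^i$ for all integers $i\geq0$.*

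Take $h=c_1T^{-1/(d-2)}$ with $c_1$ small if $d\ge3$, and $h=e^{-C_1\sqrt T}$ with $C_1$ large if $d=2$. If $h\ge\delta$, Lemma 8 with $i=\lceil T\rceil$ shows that the probability in (11) is at least $1/2$, respectively $e^{-\sqrt T}$. The risk is then at least $cT^{-(d+2s)/(d-2)}$, respectively $ce^{-C\sqrt T}$. If $h<\delta$, then $n<Th^{-2}$, and the same bounds follow from $cn^{-1-2s/d}$. This proves (ii). □

## 5 CONCLUSION

For square-integrable functions and a known transition kernel, the cost of integration along a Markov chain is determined, up to logarithms and a constant factor in the accuracy, by the time needed to hit small sets. A series version of the kernel smoothing estimate attains this bound. For diffusive chains with a smooth positive invariant density, it works without knowledge of the dynamics and, combined with a control variate, attains the exact rate in dimension at least three.

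We have not determined the best exponent of the logarithm in Theorem 1(ii), which lies between $1$ and $3$. That theorem counts steps of the chain and makes no claim about the cost of computing the weights, which may be negative. Finally, our error bounds hold for each integrand, and for finite classes by Remark 3. Maximal deviations over infinite classes, as studied in [7] for independent points, are not covered.

## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 2

Since $g=u+m(u-Pu)$, the equality in (5) holds and
$$\mu(g)=\mu(u)+u(X_1)-u(X_{m+1})+\sum_{t=1}^m\big(u(X_{t+1})-Pu(X_t)\big).$$
The terms of the last sum are martingale differences, each of variance at most $2\mathcal E(u)$. Hence
$$\big(\mathbb E\,\mu(g)^2\big)^{1/2}\le3\|u\|_\pi+\big(2m\mathcal E(u)\big)^{1/2},$$
and the Cauchy–Schwarz inequality gives (5).

For (6), optional stopping and stationarity yield
$$\operatorname{cap}(A)\le\mathbb E_\pi v(X_{\tau_A\wedge m})=\pi(v)+\mathbb E_\pi\sum_{0\le t<\tau_A\wedge m}(Pv-v)(X_t)\le\pi(v)+m\,\pi(|Pv-v|).\qquad\square$$

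### B Proof of Lemma 4

We may assume that $\lambda>0$. Write $w=\pi(W)$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^k$. The argument combines Gaussian rounding [14, 16] with the dyadic truncation used for capacitary inequalities [17]. Inequality (6) allows us to do without reversibility.

**An embedding.** For $g$ in the given subspace, (5) implies
$$\lambda\|g\|_\pi^2\le11\|g\|_\pi\|\mathbb I_WGg\|_\pi .$$
The map $g\mapsto\mathbb I_WGg$ is thus injective on this subspace. Choose $g_1,\dots,g_k$ in it whose images are orthonormal. Then $\|g_i\|_\pi\le11/\lambda$. Put $F=(g_1,\dots,g_k)$ and $U=(Gg_1,\dots,Gg_k)$. We have
$$\int_W(e\cdot U)^2d\pi=|e|^2\quad(e\in\mathbb R^k),\qquad\int_W|U|^2d\pi=k.\tag{B.1}$$
Since $F$ vanishes outside $W$, we also have $\pi(|U||F|)\le11k/\lambda$.

Let $\Delta=U(X_1)-U(X_0)$. The definition of $G$ gives
$$m(PU-U)=U-F,\qquad \pi(|U|^2)+\tfrac m2\mathbb E_\pi|\Delta|^2=\pi(U\cdot F).$$
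Consequently,
$$\pi(|U|^2)+m\,\pi\big(|U||PU-U|\big)+m\,\mathbb E_\pi|\Delta|^2\le5\pi(|U||F|)\le55k/\lambda.\tag{B.2}$$

**Random sets.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$. Put $\theta=2\sqrt{\log(ek)}$ and $p=\mathbb P(|\xi_1|\ge\theta)$, so that $\theta\ge2$ and $p\le1/k$. For $j\in\mathbb Z$, define
$$E_j=\{x\in W:2^j\le|U(x)|<2^{j+1}\},\qquad A_j=\{x\in E_j:|\xi\cdot U(x)|\ge\theta|U(x)|\}.$$
We bound
$$\Sigma=\sum_{j\in\mathbb Z}4^j\,\mathbb E_\xi\operatorname{cap}(A_j)$$
from above and from below.

**Upper bound on $\Sigma$.** Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[1,2]$ and supported in $[1/2,4]$. Choose an even smooth function $\phi:\mathbb R\to[0,1]$ that vanishes for $|y|\le\theta-1/\theta$, equals $1$ for $|y|\ge\theta$, and satisfies $|\phi'|\le C\theta$ and $|\phi''|\le C\theta^2$. Set
$$\Psi(z)=\chi(|z|)\,\phi(\xi\cdot z/|z|),\qquad\Psi(0)=0.$$
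Write $\partial_e$ for the derivative along a vector $e$. We claim that, for all $z$ and all unit vectors $e$,
$$\mathbb E_\xi\big(\Psi(z)+|\partial_e\Psi(z)|+|\partial_e^2\Psi(z)|\big)\le C\theta^2p.\tag{B.3}$$

It suffices to consider $1/2\le|z|\le4$. There the first two directional derivatives of $\chi(|z|)$ and of $\zeta=z/|z|$ are bounded independently of $k$. Denote those of $\zeta$ by $\zeta'$ and $\zeta''$, and put $y=\xi\cdot\zeta$. The first two derivatives of $\phi(y)$ are
$$\phi'(y)\,\xi\cdot\zeta'\qquad\text{and}\qquad\phi''(y)(\xi\cdot\zeta')^2+\phi'(y)\,\xi\cdot\zeta''.$$
They vanish unless $\theta-1/\theta\le|y|\le\theta$. Since $\zeta'$ is orthogonal to $\zeta$, the variable $\xi\cdot\zeta'$ is independent of $y$. Also, $\mathbb E_\xi(|\xi\cdot\zeta''|\mid y)\le C(1+|y|)$. Finally, the standard Gaussian tail estimates give $\mathbb P(|y|\ge\theta-1/\theta)\le Cp$. These facts and the product rule prove (B.3).

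Let $\Psi_j(z)=4^j\Psi(2^{-j}z)$. Each $z$ lies in the support of at most four of these functions. By scaling, for all $z,e\in\mathbb R^k$,
$$\begin{aligned}\sum_j\mathbb E_\xi\Psi_j(z)&\le C\theta^2p\,|z|^2,\\ \sum_j\mathbb E_\xi|\partial_e\Psi_j(z)|&\le C\theta^2p\,|z||e|,\\ \sum_j\mathbb E_\xi|\partial_e^2\Psi_j(z)|&\le C\theta^2p\,|e|^2.\end{aligned}\tag{B.4}$$
The bounded function $v_j=\Psi_j\circ U$ satisfies $v_j\ge4^j\mathbb I_{A_j}$. Taylor's formula gives
$$\pi(|Pv_j-v_j|)\le\pi\big(|\nabla\Psi_j(U)\cdot(PU-U)|\big)+\mathbb E_\pi\int_0^1\big|\partial_\Delta^2\Psi_j\big(U(X_0)+r\Delta\big)\big|\,dr .$$
Apply (6) to $4^{-j}v_j$, multiply by $4^j$, sum over $j$ and average over $\xi$. By (B.4) and (B.2),
$$\Sigma\le C\theta^2p\,k/\lambda.\tag{B.5}$$

**Lower bound on $\Sigma$.** Put $w_j=\pi(E_j)$ and $a_j=\pi(A_j)$, so that $\mathbb E_\xi a_j=pw_j$. If $y,y'$ are jointly Gaussian standard variables with correlation $r$, then
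$$\mathbb P(|y|\ge\theta,\ |y'|\ge\theta)\le p^2+pr^2 .$$
This follows from Mehler's formula, because the Hermite expansion of an even function has no term of degree one. Using (B.1), we obtain
$$\mathbb E_\xi a_j^2\le p^2w_j^2+p\iint_{E_j\times E_j}\frac{(U(x)\cdot U(x'))^2}{|U(x)|^2|U(x')|^2}\,\pi(dx)\pi(dx')\le p^2w_j^2+p\,w_j4^{-j}.$$
When $w_j>0$, inequality (7) and the Cauchy–Schwarz inequality give
$$4\,\mathbb E_\xi\operatorname{cap}(A_j)\ge\mathbb E_\xi\frac{a_j}{a_j+\eta}\ge\frac{(\mathbb E_\xi a_j)^2}{\mathbb E_\xi a_j^2+\eta\,\mathbb E_\xi a_j}\ge\frac{pw_j}{pw_j+4^{-j}+\eta}.$$

Keep only the indices with $4^{j+1}\ge k/(2w)$. For these, the last denominator is at most $9w/k+\eta$. The other indices contribute at most $k/2$ to $\int_W|U|^2d\pi=k$, so the retained ones satisfy $\sum_j4^jw_j\ge k/8$. Hence
$$\Sigma\ge\frac{pk}{32\,(9w/k+\eta)}.$$
Comparison with (B.5) gives $\lambda\le C\theta^2(w/k+\eta)$, as required. □

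### C Proof of Lemma 6

We define the rule recursively, starting from the constant function $r_1=1/(1-\eta)$. At time $t\ge1$, decompose the measure $\mathbb P_x(X_t\in\cdot,\ \sigma\ge t)$ into a part with density $a_t$ relative to $\pi$ and a part carried by a $\pi$-null set $Z_t$. If the chain has not yet stopped and $X_t=y\notin Z_t$, stop with probability $\min\{1,r_t(y)/a_t(y)\}$, interpreted as $1$ when $a_t(y)=0$. Do not stop on $Z_t$. Then put $r_{t+1}=(r_t-a_t)_+$. Because the $\sigma$-field is countably generated, these decompositions can be chosen jointly measurable in $(x,y)$.

The mass stopped at time $t$ has density $r_t-r_{t+1}$. The total stopped mass therefore has density $r_1-\lim_tr_t\le1/(1-\eta)$.

Let $A=\{y:r_t(y)>0\text{ for all }t\}\setminus\bigcup_tZ_t$. On $A$ we have $a_t<r_t$ for every $t$, so $\sigma\le\tau_A$. Almost everywhere outside $A$, the stopped density equals $r_1$. Its integral is at most $1$, so $\pi(A^c)\le1-\eta$. □

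### D Proof of Lemma 7

By **A₁**, **A₂** with $t=1$, and Parseval's identity,
$$\begin{aligned}\mathcal E(u)&\ge\frac{\kappa^2}{2\delta^d}\int_{[-\delta/2,\delta/2]^d}\|u(\cdot+z)-u\|_2^2\,dz\\&\ge c\sum_k\min\{1,\delta^2|k|^2\}\,|u^\wedge(k)|^2\ \ge\ c\sum_{k\ne0}\frac{|u^\wedge(k)|^2}{\omega_k}.\end{aligned}$$
Let $g$ be real with $\pi(g)=0$, and put $u=Gg$. Then $(gf)^\wedge(0)=0$ and $m\mathcal E(u)\le\langle g,u\rangle$. The Cauchy–Schwarz inequality gives
$$\langle g,u\rangle^2=\Big(\int gfu\Big)^2\le\frac Cm\,\langle g,u\rangle\sum_k\omega_k|(gf)^\wedge(k)|^2 .$$
Together with (5), this proves the lemma for such $g$.

For general real $g$, apply this case to $g-\pi(g)$. The additional term in the sum is at most a constant times
$$\pi(g)^2\sum_k\omega_k|f^\wedge(k)|^2\le C\omega_0|(gf)^\wedge(0)|^2 .$$
For complex $g$, add the bounds for its real and imaginary parts and use $\omega_{-k}=\omega_k$. □

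### E Proof of Lemma 8

Let $\nu_i=\mathbb P_\pi(X_{ib}\in\cdot,\ \tau_Q>ib)$, and let $a_i$ be its total mass. We show by induction that $\nu_i\le2a_i\pi$. This holds for $\nu_0=\pi$. If it holds at $i$, the Markov property gives $a_{i+1}\ge(1-2p)a_i$. Moreover, $2a_i\pi-\nu_i$ is a nonnegative measure of mass $a_i$, so
$$\nu_{i+1}\le\nu_iP^b=2a_i\pi-(2a_i\pi-\nu_i)P^b\le(2-\alpha)a_i\pi\le2a_{i+1}\pi,$$
where the last step uses $4p\le\alpha$. This completes the induction, and $a_i\ge(1-2p)^i$ follows. □
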